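# The exact range of over-relaxation in a hybrid gradient projection method, and its value in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far below zero the relaxation parameter $\theta$ can be taken in a hybrid method for a generalized equilibrium problem, a variational inequality and a fixed point problem. The mapping is assumed to be firmly relatively nonexpansive, as generalized projections and resolvents are. The answer is a constant $\kappa(X)\in[0,1]$ of the space $X$, which is 2-uniformly convex and uniformly smooth. Under the usual conditions on the other parameters, a variant of the scheme of Farid, Irfan, Khan and Khan converges strongly for $-\kappa(X)\le\theta<1$, and it can break down for every $\theta<-\kappa(X)$. For $-1<\theta<-\kappa(X)$, relaxed cyclic projections and relaxed resolvents with periodic parameters can have periodic orbits. Our main result identifies $\kappa(L_p)$, for all $1<p<\infty$ and dimension at least two, with the best constant in an inequality of one real variable. For example, $\kappa(L_{4/3})=(1+\sqrt3-\sqrt[4]{12})/2$.

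**Keywords:** generalized equilibrium problem; hybrid method; over-relaxation; generalized projection; sharp inequality in $L_p$

## 1 Introduction

Throughout, $X\ne\{0\}$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and $K\subset X$ is nonempty, closed and convex. We write
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,$$
and the generalized projection $\Pi_Kx$ is the minimizer of $\phi(\cdot,x)$ over $K$.

Given $G,\xi:K\times K\to\mathbf R$, the generalized equilibrium problem (GEP) asks for $x\in K$ with
$$H(x,y):=G(x,y)+\xi(y,x)-\xi(x,x)\ge0,\quad\forall y\in K.\tag{1.1}$$
Its resolvent is denoted by $\Upsilon_t$. Given $S:K\to X^*$, the variational inequality problem (VIP) asks for $x\in K$ with
$$\langle y-x,Sx\rangle\ge0,\quad\forall y\in K.\tag{1.2}$$
For $T:K\to K$, let $\Gamma$ be the set of fixed points of $T$ that solve both (1.1) and (1.2).

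In 2005, Matsushita and Takahashi [1] gave a hybrid method for relatively nonexpansive mappings. Takahashi and Zembayashi [2] added an equilibrium problem, and Nakajo [3] added a gradient step. In 2017, Farid *et al.* [4] combined these in the scheme
$$\begin{aligned}
&x_0=x\in K,\qquad z_n=\Pi_KJ^{-1}(Jx_n-\lambda_nSx_n),\\
&y_n=J^{-1}\big(\theta_nJx_n+(1-\theta_n)JTz_n\big),\qquad u_n=\Upsilon_{t_n}y_n,\\
&P_n=\{z\in K:\phi(z,u_n)\le\phi(z,x_n)-(1-\theta_n)D_n(z)\},\\
&Q_n=\{z\in K:\langle x_n-z,Jx-Jx_n\rangle\ge0\},\qquad x_{n+1}=\Pi_{P_n\cap Q_n}x,
\end{aligned}\tag{1.3}$$
where $D_n(z)=\phi(z_n,x_n)+2\lambda_n\langle z_n-z,Sx_n-Sz_n\rangle$. They require $0<\liminf\theta_n\le\limsup\theta_n<1$.

Negative values of $\theta_n$ mean over-relaxation. In a Hilbert space, projections and resolvents allow $\theta>-1$, and in hybrid methods also $\theta=-1$ [5–7]. For other Bregman distances, under-relaxation is well understood [8, 9], and over-relaxation with a safeguard at each step has been used for the entropy [10]. We know of no earlier determination of the admissible range in a non-Hilbertian $L_p$.

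We show that this range is governed by the largest number $s=\kappa(X)\ge0$ such that
$$\|x+w\|^2-\|x-sw\|^2\ge2(1+s)\langle w,Jx\rangle\quad\text{for all }x,w\in X.\tag{1.4}$$
We work with the variant of (1.3) in which
$$y_n=J^{-1}\big(\theta_nJz_n+(1-\theta_n)JTz_n\big),\qquad P_n=\{z\in K:\phi(z,u_n)\le\phi(z,x_n)-D_n(z)\}.\tag{1.5}$$
The two schemes coincide when $S=0$. For firmly relatively nonexpansive $T$, Theorem 3.1 gives convergence down to $\theta_n=-\kappa(X)$. Theorem 3.2 shows that this bound is exact, and that omitting the hybrid step does not remove the obstruction. Remark 3.1 explains why both the change (1.5) and the restriction on $T$ are needed.

The main result, Theorem 3.3, is that every $L_p$ of dimension at least two satisfies
$$\kappa(L_p)=k_q,\qquad q=\max\{p,p/(p-1)\},$$
where $k_q$ is the largest $s\ge0$ with
$$|1+t|^q-|1-st|^q\ge q(1+s)t\quad\text{for all }t\in\mathbf R.\tag{1.6}$$
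The analogue for the $q$-th power of the $L_q$ norm follows at once by integrating (1.6). The normalized duality mapping does not act pointwise, so that argument does not give (1.4).

Inequality (1.4) says that the balls of $\phi$ are balanced about their centers. Conditions of this type are familiar for sections of convex functions in Monge–Ampère theory [11]. A different measure of asymmetry, $\inf\phi(x,y)/\phi(y,x)$, was introduced for general Bregman distances in [12] and computed for powers of the Euclidean norm in [13]. The constant $k_q$ is also related to the norms of combinations of the identity and the expectation studied in [14].

## 2 Preliminaries

We repeatedly use the identity
$$\phi(v,x)=\phi(v,w)+\phi(w,x)+2\langle w-v,Jx-Jw\rangle.\tag{2.1}$$

**Lemma 2.1** ([15–17]) *The mapping $J$ is a strictly monotone bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets. Moreover:*

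(i) *$w=\Pi_Kx$ if and only if $w\in K$ and $\langle w-v,Jx-Jw\rangle\ge0$ for all $v\in K$.*

(ii) *If $\phi(v_n,w_n)\to0$ and one of the sequences is bounded, then $v_n-w_n\to0$.*

(iii) *If $X$ is 2-uniformly convex, there is $c_1>0$ with $\phi(x,y)\ge c_1\|x-y\|^2$ for all $x,y$.*

A mapping $T:K\to K$ is *relatively nonexpansive* if three conditions hold: $\mathrm{Fix}(T)\ne\emptyset$; $\phi(x^*,Tx)\le\phi(x^*,x)$ for $x\in K$ and $x^*\in\mathrm{Fix}(T)$; and $v_n\rightharpoonup v$, $v_n-Tv_n\to0$ imply $v\in\mathrm{Fix}(T)$. In this case $\mathrm{Fix}(T)$ is closed and convex [1]. We call $T$ *firmly relatively nonexpansive* if, in addition,
$$\langle Tx-x^*,Jx-JTx\rangle\ge0\quad\text{for }x\in K,\ x^*\in\mathrm{Fix}(T).$$
Generalized projections are examples.

The mapping $S$ is *$\gamma$-inverse strongly monotone*, where $\gamma>0$, if $\langle x-y,Sx-Sy\rangle\ge\gamma\|Sx-Sy\|^2$ for all $x,y\in K$. It is then $1/\gamma$-Lipschitz.

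**Assumption 2.1** The bifunction $H$ satisfies $H(x,x)=0$ and $H(x,y)+H(y,x)\le0$. It is upper semicontinuous along segments in $x$, and convex and lower semicontinuous in $y$.

This follows from the assumptions on $G$ and $\xi$ in [4].

**Lemma 2.2** ([2, 18]) *Let Assumption 2.1 hold. For $t>0$ and $x\in X$, exactly one point $w=\Upsilon_tx\in K$ satisfies*
$$H(w,y)+\tfrac1t\langle y-w,Jw-Jx\rangle\ge0,\quad\forall y\in K.$$
*A point $x^*\in K$ solves (1.1) if and only if $H(y,x^*)\le0$ for all $y\in K$. The solutions form a closed convex set, and each satisfies*
$$\phi(x^*,\Upsilon_tx)+\phi(\Upsilon_tx,x)\le\phi(x^*,x).$$
*If a solution exists, $\Upsilon_t$ is firmly relatively nonexpansive on $K$.*

Inequality (1.4) is the same as $\phi(x-sw,x)\le\phi(x+w,x)$. By convexity, it holds exactly for $s$ in an interval $[0,\kappa(X)]$ among $s\ge0$. Taking $x=0$ gives $\kappa(X)\le1$.

**Theorem 2.1** *Put $\kappa=\kappa(X)$. Then:*

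(i) *$\kappa(X^*)=\kappa$. Equivalently, $\kappa$ is the largest $s\ge0$ such that*
$$\phi\big(w,J^{-1}(Jw-sf)\big)\le\phi\big(w,J^{-1}(Jw+f)\big)\quad\text{for all }w\in X,\ f\in X^*.\tag{2.2}$$

(ii) *$\kappa=1$ if and only if $X$ is a Hilbert space.*

(iii) *Let $T$ be firmly relatively nonexpansive, $x^*\in\mathrm{Fix}(T)$, $x\in K$ and $0<s\le\kappa$. Then $y=J^{-1}((1+s)JTx-sJx)$ satisfies*
$$\phi(x^*,y)\le\phi(x^*,x)-(1-s/\kappa)\phi(Tx,x).$$

*Proof* (i) The convex conjugate of $\Phi(v)=\frac12\phi(w+v,w)$ is $\Phi^*(f)=\frac12\phi(w,J^{-1}(Jw+f))$. Hence (2.2) is (1.4) for $X^*$. If $\Phi(-sv)\le\Phi(v)$ for all $v$, then
$$\Phi^*(-sf)\le\sup_v\{\langle-sv,f\rangle-\Phi(-sv)\}\le\Phi^*(f).$$
So $\kappa(X^*)\ge\kappa(X)$, and reflexivity gives equality.

(ii) If (1.4) holds with $s=1$, replacing $w$ by $-w$ shows that it is an equality. Then $\langle w,Jx\rangle$ is symmetric in $x$ and $w$, so it is an inner product. The converse is clear.

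(iii) Whenever $Jx=Jw+f$ and $Jy=Jw-sf$, two applications of (2.1) give
$$\phi(v,x)-\phi(v,y)=\phi(w,x)-\phi(w,y)+2(1+s)\langle w-v,f\rangle.\tag{2.3}$$
Take $w=Tx$ and $v=x^*$. The last term is nonnegative, and $\phi(w,y)\le(s/\kappa)\phi(w,x)$ by (2.2) and the convexity of $\Phi^*$. □

**Example 2.1** The constant can vanish in a space arbitrarily close to the Euclidean plane. On $\mathbf R^2$, let $N(x)$ be the $\ell_{3/2}$ norm if $x_1x_2\ge0$ and the Euclidean norm $|x|$ otherwise. This is a smooth norm of Day–James type. For $\varepsilon>0$ put $\|x\|^2=|x|^2+\varepsilon N(x)^2$. The space is uniformly smooth, and it is 2-uniformly convex because $\phi(x,y)\ge|x-y|^2$. For $x=(1,0)$ and $w=(0,-t)$ with $t>0$,
$$\phi(x+w,x)=(1+\varepsilon)t^2,\qquad\phi(x-sw,x)\ge\varepsilon(st)^{3/2}.$$
Letting $t\to0$ gives $\kappa=0$.

We now study the scalar constant. Clearly $k_2=1$. For $q>2$ put
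$$r=q-1,\qquad m=\sqrt r,\qquad j(t)=|t|^{r-1}t,\qquad d(t)=|1+t|^q-1-qt.$$
Then (1.6) reads $d(-st)\le d(t)$.

**Lemma 2.3** *Let $q>2$ and $k=k_q$. Then $0<k<1/m$, and there is $h>1$ such that, with $c=1+h$,*
$$(1+kc)^r=1+rc,\qquad 1+h^r=rk(1+h).\tag{2.4}$$
*Moreover,*
$$N:=\frac{rkh-1}{r+1}<\frac{1-km}{m-1}\Big(1-\frac1{(m+1)^2}\Big).\tag{2.5}$$

*Proof* Since $d''(t)=qr|1+t|^{r-1}$, we have $d(-t)<d(t)$ for $t>0$. For $c>0$ define $y(c)\in(0,c)$ by $d(y(c))=d(-c)$. Then $k=\inf y(c)/c$. The ratio tends to $1$ as $c\to0$ and as $c\to\infty$, so the infimum is attained and $0<k<1$. At a minimizer $c$,
$$d(kc)=d(-c),\qquad kd'(kc)=-d'(-c).$$
The second equation says that $\mu:=1-j(1-c)=k(j(1+kc)-1)$. The first then becomes
$$\mu/k+c\mu-rkc=rc-\mu+c\mu,$$
so $\mu=rkc$. The quantity
$$td'(t)-2d(t)=qrt^2\int_0^1(2\tau-1)|1+\tau t|^{r-1}\,d\tau$$
takes the same value at $t=kc$ and $t=-c$. Pairing $\tau$ with $1-\tau$ shows that it is positive for $t>0$ and nonpositive for $-2\le t<0$. Thus $c>2$, and (2.4) follows. In particular,
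$$1<rk<h^{r-1},\qquad N>0.\tag{2.6}$$

Next, put $V=1+kc$ and
$$R=\frac{rV^{r+1}-(r+1)V^r+1}{V^{r+1}-(r+1)V+r}=\frac{kc\,d'(kc)}{d(kc)}-1=\frac{rkc+k-1}{1+kh}.$$
We claim that $R\le V^\beta$, where $\beta=(r-1)/3$. With $V=e^t$, the claim is equivalent to
$$\sinh((1+2\beta)t)-r\sinh((1+\beta)t)+(r+1)\sinh(\beta t)\ge0.$$
For odd $i$, the coefficient of $t^i/i!$ is $a_i=(1+2\beta)^i-r(1+\beta)^i+(r+1)\beta^i$. The function $i\mapsto a_i/(1+\beta)^i$ is convex and vanishes at $i=1$ and $i=3$. So $a_i\ge0$ for all odd $i$, which proves the claim.

By (2.4) and Bernoulli's inequality $h^r\ge1+r(h-1)$,
$$V^{r-1}=r\,\frac{r+1+rh}{r+1+h^r}\le r\,\frac{2r+1}{r+2}\le r^{4/3}.$$
The last step uses $r(r+2)^3-(2r+1)^3=(r-1)^3(r+1)$. Hence $\rho_0:=r/R\ge m^{10/9}$. Substituting the last expression for $R$, we find
$$\frac{1-k\rho_0}{\rho_0-1}=\frac{R-rk}{r-R}=N.$$
Since $N>0$, we get $km<k\rho_0<1$.

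Finally, we prove (2.5). Suppose first that $km\le2/(m+1)$, so that $rk\le2m/(m+1)$. From $rk(1+h)\ge2+r(h-1)$ we obtain
$$h-1\le\frac{2(rk-1)}{r-rk}\le\frac2{m(m+2)}.$$
Therefore
$$rkh-1\le\frac1{m+1}\Big(1+\frac{m^2}{m+2}\Big)<\frac{3(r+1)}{4(m+1)}.$$
This gives (2.5), because $\frac{1-km}{m-1}\ge\frac1{m+1}$ and $1-(m+1)^{-2}\ge\frac34$.

Now suppose that $km>2/(m+1)$, so that $\frac{km}{1-km}>\frac2{m-1}$. We have
$$\rho_0-1\ge\tfrac{10}9(m-1),\qquad\frac{\rho_0}m-1\ge\frac{\ln m}9\ge\frac{m-1}{9m}.$$
It follows that
$$N=\frac{1-km}{\rho_0-1}\Big(1-\frac{km}{1-km}\Big(\frac{\rho_0}m-1\Big)\Big)\le\frac{1-km}{m-1}\Big(\frac9{10}-\frac1{5m}\Big).$$
This gives (2.5), because $\frac1{(m+1)^2}\le\frac1{4m}<\frac1{10}+\frac1{5m}$. □

## 3 Main result

We begin with convergence. Apart from Theorem 2.1(iii), the proof is the usual hybrid argument of [1–3].

**Theorem 3.1** *Let $X$ be 2-uniformly convex and uniformly smooth. Let $S$ be $\gamma$-inverse strongly monotone, let Assumption 2.1 hold, let $T$ be firmly relatively nonexpansive, and let $\Gamma\ne\emptyset$. Suppose that*

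(i) $0<\inf\lambda_n\le\sup\lambda_n<c_1\gamma/2$ *and* $\inf t_n>0$;

(ii) $\theta_n\ge-\kappa(X)$ *for all $n$, and* $\sup\theta_n<1$.

*Then scheme (1.3), modified by (1.5), is well defined and $x_n\to\Pi_\Gamma x$ strongly. If $S=0$, uniform convexity can replace 2-uniform convexity, and $\lambda_n$ plays no role.*

*Proof* The sets $\Gamma$, $P_n$ and $Q_n$ are closed and convex. Let $x^*\in\Gamma$. Then $\phi(x^*,y_n)\le\phi(x^*,z_n)$, by convexity if $\theta_n\ge0$ and by Theorem 2.1(iii) if $\theta_n<0$. Lemma 2.1(i) and $\langle z_n-x^*,Sz_n\rangle\ge0$ give
$$\langle z_n-x^*,Jx_n-Jz_n\rangle\ge\lambda_n\langle z_n-x^*,Sx_n-Sz_n\rangle.$$
By Lemma 2.2 and (2.1),
$$\phi(x^*,u_n)+\phi(u_n,y_n)\le\phi(x^*,y_n)\le\phi(x^*,z_n)\le\phi(x^*,x_n)-D_n(x^*).\tag{3.1}$$
So $\Gamma\subset P_n$. Induction with Lemma 2.1(i) gives $\Gamma\subset Q_n$, and the scheme is well defined. For $v\in Q_n$, (2.1) yields
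$$\phi(v,x_n)\le\phi(v,x)-\phi(x_n,x).\tag{3.2}$$
Taking $v=x^*$ and $v=x_{n+1}$, we see that $\phi(x_n,x)$ increases to a finite limit and that $\phi(x_{n+1},x_n)\to0$. Thus $\{x_n\}$ is bounded and $x_{n+1}-x_n\to0$. The sequences $\{z_n\}$, $\{y_n\}$ and $\{u_n\}$ are then bounded too.

Since $x_{n+1}\in P_n$,
$$\phi(x_{n+1},u_n)+\Big(c_1-\frac{2\lambda_n}\gamma\Big)\|x_n-z_n\|^2\le\phi(x_{n+1},x_n)+\frac{2\lambda_n}\gamma\|x_{n+1}-x_n\|\|x_n-z_n\|.$$
If $S=0$, then $z_n=x_n$ and the two norm terms are absent. In either case $x_n-z_n\to0$ and $x_n-u_n\to0$. By (3.1), $u_n-y_n\to0$. Hence
$$(1-\theta_n)(JTz_n-Jz_n)=Jy_n-Jz_n\to0,$$
and so $Tz_n-z_n\to0$.

Let $v$ be a weak cluster point of $\{x_n\}$. Then $v\in\mathrm{Fix}(T)$. For $y\in K$,
$$H(y,u_n)\le t_n^{-1}\langle y-u_n,Ju_n-Jy_n\rangle\to0,$$
$$\langle y-z_n,Sy\rangle\ge\big\langle y-z_n,\ Sz_n-Sx_n+\lambda_n^{-1}(Jx_n-Jz_n)\big\rangle\to0.$$
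Lemma 2.2, applied to $H$ and to the bifunction $\langle y-x,Sx\rangle$, gives $v\in\Gamma$. Therefore $\lim\phi(x_n,x)\ge\phi(v,x)\ge\phi(\Pi_\Gamma x,x)$. Now (3.2) gives $\phi(\Pi_\Gamma x,x_n)\to0$. □

**Remark 3.1** For merely relatively nonexpansive $T$, no negative $\theta_0$ is admissible. Take $K=X$, $T=-I$, $S=0$, $G=\xi=0$ and $x\ne0$. Then $\|y_0\|>\|x\|$, so $P_0$ misses $\Gamma=\{0\}$.

The change (1.5) is also needed. In (1.3) take $K=[0,\infty)\subset\mathbf R$, $S\equiv1$, $T=I$, $G=\xi=0$ and $0<x\le\lambda_0$. Then $P_0=\{z\ge0:2z\le\theta_0x\}$, which is empty for $\theta_0<0$.

Next, we show that $-\kappa(X)$ is the exact limit. We also consider the iteration without the hybrid step,
$$x_{n+1}=J^{-1}\big(\theta Jx_n+(1-\theta)JT_nx_n\big).\tag{3.3}$$

**Theorem 3.2** *Let $X$ be uniformly convex and uniformly smooth, let $K=X$, and let $\theta<-\kappa(X)$.*

(i) *There are a closed hyperplane $C$ and a point $x$ for which scheme (1.3), with $S=0$, $G=\xi=0$, $T=\Pi_C$ and $\theta_n\equiv\theta$, gives $P_1\cap Q_1=\emptyset$.*

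(ii) *If $\theta>-1$, there are a solvable problem (1.1) satisfying Assumption 2.1, with $\xi=0$ and $G$ affine in each variable, and a periodic sequence $t_n>0$, such that (3.3) with $T_n=\Upsilon_{t_n}$ has a periodic orbit containing no solution.*

(iii) *If $\theta>-1$, there are finitely many closed hyperplanes with a common point such that (3.3), with $T_n$ running cyclically through their generalized projections, has a periodic orbit outside their intersection.*

*Proof* Put $s=-\theta$. By Theorem 2.1(i), there are $w\in X$ and $f\ne0$ such that $x=J^{-1}(Jw+f)$ and $y=J^{-1}(Jw-sf)$ satisfy $\phi(w,y)>\phi(w,x)$.

(i) Let $C=\{z:\langle z-w,f\rangle=0\}$. Then $\Pi_Cx=w$ and $u_0=y$. By (2.3),
$$P_0=\{z:\langle z-w,f\rangle\le-\varepsilon\}$$
for some $\varepsilon>0$. Since $\langle x-w,f\rangle>0$, the point $x_1$ lies on the boundary of $P_0$, and $Q_1=P_0$. As $\langle x_1-w,f\rangle<0$, strict monotonicity of $J$ shows that $J\Pi_Cx_1-Jx_1$ is a positive multiple of $f$. So is $Jy_1-Jx_1$. Hence $P_1$ has the form $\{z:\langle z,f\rangle\ge\text{const}\}$. It does not contain $x_1$, because $y_1\ne x_1$. Therefore it misses $Q_1$.

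(ii) Here $\kappa(X)<1$, so $\dim X\ge2$. Choose $g\in X^*$ independent of $f$, and choose $x^*$ with $\langle w-x^*,f\rangle=0$ and $\langle w-x^*,g\rangle=1$. Put
$$\Lambda z=\langle z-x^*,g\rangle f-\langle z-x^*,f\rangle g,\qquad G(z,v)=\langle v-x^*,\Lambda z\rangle=\langle v-z,\Lambda z\rangle.$$
Then $G(z,v)=-G(v,z)$, Assumption 2.1 holds, and $x^*$ is a solution. Also $\Upsilon_t=(J+t\Lambda)^{-1}J$, so $\Upsilon_1x=w$. Thus one step with $t=1$ takes $x$ to $y$. We shall return from $y$ to $x$ in finitely many steps.

Identify $a\in\mathbf R^2$ with $z(a)=J^{-1}(Jw+a_1f+a_2g)$, and let $\Phi(a)=\frac12\phi(x^*,z(a))$. This function is $C^1$, strictly convex and coercive. Translate the coordinates and subtract a constant so that $\min\Phi=\Phi(0)=0$. By (2.3), the coordinates $a^-$ of $x$ and $a^+$ of $y$ satisfy $\Phi(a^+)>\Phi(a^-)>0$.

Let $W(a_1,a_2)=(a_2,-a_1)$. In these coordinates, the resolvent $\pi_t(a)$ is the unique solution of $\pi+tW\nabla\Phi(\pi)=a$, and a step of (3.3) is
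$$\Psi_t(a)=\pi_t(a)-s(a-\pi_t(a)).$$
We allow $t=0$, with $\Psi_0=I$. Convexity gives $\Phi(\pi_t(a))\le\Phi(a)$. By this bound and uniqueness, $\Psi_t(a)$ is continuous in $(t,a)$, and
$$\lim_{t\to\infty}\Psi_t(a)=-sa,\qquad\Psi_t(a)=a-(1+s)tW\nabla\Phi(a)+o(t)\quad(t\to0),$$
the latter uniformly on compact sets.

Since $\nabla\Phi(a)\cdot a\ge\Phi(a)$, on each compact set not containing $0$ a step with small $t$ increases the polar angle by at least $\alpha t$, for some $\alpha>0$. It changes $\Phi$ by only $o(t)$. Taking $l$ large and $\bar t=\Theta/(\alpha l)$, we obtain the following property.

(R) For compact $E\not\ni0$ and $\varepsilon,\Theta>0$, there are $l$ and $\bar t$ such that, for each $a\in E$, the path $t\mapsto\Psi_t^l(a)$, $0\le t\le\bar t$, avoids $0$, keeps $\Phi$ within $\varepsilon$ of $\Phi(a)$, and increases the polar angle by at least $\Theta$.

Let $L$ be the infimum of $\Phi$ over the points reachable from $a^+$ in finitely many steps. Suppose that $L>0$, and let $e$ be a point of least Euclidean norm on $\{\Phi=L\}$. Since $s<1$, we have $\Phi(-se)<L$, so $\Phi(\Psi_t(e))<L$ for some $t$. By (R), there are reachable points on the ray through $e$ whose values tend to $L$. They converge to $e$, and applying $\Psi_t$ contradicts the definition of $L$. Thus $L=0$.

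Take a sequence of steps from $a^+$ that ends below the level $\Phi(a^-)/2$, and multiply all its parameters by $\tau\in[0,1]$. This gives a continuous path $a(\tau)$ of reachable points with $a(0)=a^+$. Stop it at the first $\tau_1$ with $\Phi(a(\tau_1))=\Phi(a^-)/2$. Apply (R) to this path, with $\varepsilon$ small and with $\Theta$ larger than $2\pi$ plus the oscillation of its polar angle.

Consider the map $(\tau,t)\mapsto\Psi^l_t(a(\tau))$ on $[0,\tau_1]\times[0,\bar t]$. Along it, $\Phi-\Phi(a^-)$ has opposite signs on the sides $\tau=0$ and $\tau=\tau_1$. The continuous polar angle, minus a suitable determination of the angle of $a^-$, has opposite signs on the other two sides. By the Poincaré–Miranda theorem, both functions vanish at one point. The level and the angle determine a point of the plane, so $a^-$ is reachable.

After deleting the steps with $t=0$, we have a periodic orbit through $x$ and $y$. It contains no solution, because every step fixes every solution and $x\ne y$.

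(iii) Along this orbit put $w_n=\Upsilon_{t_n}x_n$. Then $Jx_n-Jw_n=t_n\Lambda w_n\ne0$. The hyperplane $C_n=\{z:\langle z-x^*,\Lambda w_n\rangle=0\}$ contains $x^*$ and $w_n$, so $\Pi_{C_n}x_n=w_n\ne x_n$. Hence the same orbit serves. □

We now compute the constant.

**Theorem 3.3** *Let $1<p<\infty$, let $X$ be a real $L_p$ space of dimension at least two, and put $q=\max\{p,p/(p-1)\}$. Then $\kappa(X)=k_q$.*

*Proof* By Theorem 2.1, we may assume that $p=q>2$. We use the notation of Lemma 2.3.

The space contains $\ell_q^2$ isometrically. For $x=(1,\varepsilon)$ and $w=(0,\varepsilon t)$ we have
$$\phi(x+w,x)=\tfrac2q\varepsilon^qd(t)+O(\varepsilon^{2q}).$$
Letting $\varepsilon\to0$ gives $\kappa(X)\le k$.

For the reverse inequality, put
$$F_\sigma(x,w)=\tfrac12\|x+w\|^2-\tfrac12\|x-\sigma w\|^2-(1+\sigma)\langle w,Jx\rangle.$$
This depends only on the integrals of the four $q$-homogeneous expressions $|x+w|^q$, $|x-\sigma w|^q$, $|x|^q$ and $j(x)w$. For simple functions, Carathéodory's theorem for cones provides a pair in $\ell_q^4$ with the same four integrals. So, with $s=\kappa(\ell_q^4)$, we have $F_s\ge0$ on every $L_q$ space. We suppose that $s<k$ and derive a contradiction.

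*Step 1. There are $x,w\in\ell_q^4$ with $\|x\|=1$, $w\ne0$ and $F_s(x,w)=0$.*

For $\|x\|=1$ and $0<\sigma\le k$, write
$$A=\|x+w\|,\qquad B=\|x-\sigma w\|,\qquad b=\langle w,Jx\rangle,$$
$$e_A=A-1-b\ge0,\qquad e_B=B-1+\sigma b\ge0.$$
Then
$$F_\sigma=e_A-e_B+\tfrac12(A-1)^2-\tfrac12(B-1)^2.\tag{3.4}$$
Summing the homogeneous form of (1.6) over the coordinates gives
$$A^q-B^q\ge q(1+\sigma)b,\tag{3.5}$$
with strict inequality if $\sigma<k$ and $w\ne0$.

The case $\sigma=k$, $b=0$ shows, by homogeneity, that the linear map $Eg=(1+k)\langle g,Jx\rangle x-kg$ has norm at most one. Now
$$x-\sigma w=\frac\sigma kE(x+w)+\Big(1-\frac\sigma k\big(1+(1+k)b\big)\Big)x.$$
The triangle inequality therefore gives
$$e_B\le\frac\sigma ke_A\quad\text{whenever}\quad b\le\frac{k-\sigma}{\sigma(1+k)}.\tag{3.6}$$
For such $b$ we also have $|B-1|\le\sigma|A-1|+2e_A$, so (3.4) yields
$$F_\sigma\ge\Big(1-\frac\sigma k\Big)e_A-\frac{2e_A^2}{1-\sigma^2}.$$
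Since $b\le\|w\|$ and $e_A\le2\|w\|$, it follows that $F_\sigma\ge0$ for small $\|w\|$, uniformly in $0<\sigma\le(s+k)/2$. As $k<1$, the same holds for large $\|w\|$.

Choose $\sigma_i\downarrow s$ and pairs in $\ell_q^4$ with $F_{\sigma_i}(x_i,w_i)<0$. Then $x_i\ne0$, and we normalize $\|x_i\|=1$. A limit of a subsequence is the required pair. Note that $s>0$, because $F_0(x,w)=\frac12\phi(x+w,x)>0$. From now on $\sigma=s$, so
$$A^2-B^2=2(1+s)b.\tag{3.7}$$

*Step 2. We have $b>0$.*

Suppose that $b\le0$. Then $B\ge A$ by (3.7), and $|B-1|\ge|A-1|$ by (3.4) and (3.6). So either $A=B$ or $A+B\ge2$. In both cases the convexity of $t^r-t$ gives $\int_A^B(t^r-t)\,dt\ge0$. Hence
$$\frac{A^q-B^q}q\le\frac{A^2-B^2}2=(1+s)b,$$
contrary to the strict form of (3.5).

*Step 3. The first-order conditions.*

The pair $(x,w)$ minimizes $F_s$. Since $q>2$, the mapping $J$ is $C^1$ near $x$, and
$$(J'(x)w)_i=r|x_i|^{r-1}w_i-(r-1)b\,j(x_i).$$
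Setting the derivatives of $F_s$ in $w$ and in $x$ equal to zero and solving, we get
$$J(x+w)=Jx+sJ'(x)w,\qquad J(x-sw)=Jx-J'(x)w.$$
In particular, $x_i=0$ implies $w_i=0$, and we discard these coordinates.

Let $Z$ take the value $w_i/x_i$ with probability $|x_i|^q$, so that its mean is $b$. It is not constant, since $F_s(x,bx)=\frac12(1-s^2)b^2>0$. Thus $A,B>0$. Every value $z$ of $Z$ satisfies, with $\zeta=rz-(r-1)b$,
$$j(1+z)=A^{r-1}(1+s\zeta),\qquad j(1-sz)=B^{r-1}(1-\zeta).\tag{3.8}$$
Multiplying the first equation by $1+z$ and averaging gives
$$A^2=(1+b)(1+sb)+sr\operatorname{Var}Z.\tag{3.9}$$
From now on $z$ is the largest value of $Z$, and $\eta=z-b>0$. Then $\zeta=b+r\eta>z>0$.

*Step 4. We have $\zeta<1$.*

Otherwise (3.8) gives $sz\ge1$, hence $\zeta>1$, and hence $sz>1$. Replace a coordinate pair $(x_i,x_iz)$ by the two pairs $2^{-1/q}(x_i,x_i(z\pm t))$. This does not change $\|x\|$ or $b$. Since $F_s\ge0$ on $\ell_q^5$, the coefficient of $t^2$ in $F_s$ is nonnegative, that is,
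$$\Big(\frac{1+z}A\Big)^{r-1}\ge s^2\Big(\frac{sz-1}B\Big)^{r-1}.$$
By (3.8), this means
$$0\le(1+s\zeta)(sz-1)-s^2(\zeta-1)(1+z)=-(1-s^2)-s(1+s)(\zeta-z),$$
which is impossible.

*Step 5. We have $\zeta<mz$.*

Put $a=2/(r-1)$. For $\alpha,\beta>0$ and $\Delta=\alpha-\beta$, Taylor's formula gives
$$\alpha^{a+2}\beta^{-a}=\beta^2+(a+2)\beta\Delta+\Delta^2\omega(\Delta/\beta),$$
where
$$\omega(\tau)=(a+2)(a+1)\int_0^1(1-t)(1+t\tau)^a\,dt$$
is strictly increasing. By (3.8), the left side equals $A^2$ at $(\alpha,\beta)=(1+z,1+s\zeta)$ and equals $B^2$ at $(1-sz,1-\zeta)$. The corresponding values of $\Delta$ are $\Delta_1=z-s\zeta$ and $\Delta_2=\zeta-sz$. Put $\tau_1=\Delta_1/(1+s\zeta)$ and $\tau_2=\Delta_2/(1-\zeta)$.

Subtract the two expansions. The terms linear in $(z,\zeta)$ contribute exactly $2(1+s)b$, so (3.7) becomes
$$\omega(0)(1-s^2)\Big(z^2-\frac{\zeta^2}r\Big)=\Delta_2^2\big(\omega(\tau_2)-\omega(0)\big)-\Delta_1^2\big(\omega(\tau_1)-\omega(0)\big).$$
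We have $\Delta_2>|\Delta_1|$ and $\tau_2>\max\{0,\tau_1\}$. So the right side is positive, and $\zeta<mz$.

*Step 6. The contradiction.*

Put $\rho=\zeta/z\in(1,m)$. By Lemma 2.3, $s\rho<km<1$, so
$$M:=\frac{1-s\rho}{\rho-1}\ge\frac{1-km}{m-1}>0.$$
Let $z'$ be the least value of $Z$, and put $u=(1+z)/A$ and $v=-(1+z')/A$. By (3.8), $Au^r=1+s\zeta$. Since $z<1/\rho$,
$$0<\nu:=1-u^{r-1}=\frac{z(1-s\rho)}{1+z}\le\frac{1-s\rho}{1+\rho}\le\frac{m-1}{m+1}M.\tag{3.10}$$

Averaging $(z-Z)(Z-z')\ge0$ gives $\operatorname{Var}Z\le\eta(b-z')$. We insert this in (3.9), together with
$$1+b=Au-\eta,\qquad1+sb=Au^r-sr\eta,\qquad b-z'=Au-\eta+Av.$$
The result is
$$srv\ge u^r+\frac{A(1-u^{r+1})}\eta.$$
Since $\sinh(t)/t$ increases for $t>0$, we have $1-u^{r+1}\ge\frac{r+1}{r-1}(u-u^r)$. Also $A(u-u^r)=z(1-s\rho)$ and $\eta=z(\rho-1)/(r-1)$. Consequently $v>0$ and
$$rkv\ge u^r+(r+1)M.$$
We have $rkh=1+(r+1)N$, and $1-u^r\le\frac r{r-1}\nu$ by Bernoulli's inequality. Hence
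$$rk(v-h)\ge(r+1)(M-N)-\frac r{r-1}\nu.\tag{3.11}$$

On the other hand, subtracting the first equations in (3.8) for $z$ and $z'$ gives $u^r+v^r=sr(u+v)$. Let $\psi(t)=t^r-rkt$. Since $s<k$, $rk>1$ and $u<1$,
$$\psi(v)\le rku-u^r\le rk-1+u-u^r\le\psi(h)+\nu,$$
where $\psi(h)=rk-1$ by (2.4). The function $\psi$ is convex, and $\psi'(h)\ge(r-1)rk$ by (2.6). Therefore
$$rk(v-h)\le\frac\nu{r-1},$$
this being trivial if $v<h$. Combining this with (3.11) and (3.10), we obtain
$$N\ge M-\frac\nu{r-1}\ge M\Big(1-\frac1{(m+1)^2}\Big)\ge\frac{1-km}{m-1}\Big(1-\frac1{(m+1)^2}\Big).$$
This contradicts (2.5). Hence $s\ge k$, and $\kappa(X)=k$. □

**Remark 3.2** For $q=4$,
$$d(t)-d(-st)=t^2\big(6(1-s^2)+4(1+s^3)t+(1-s^4)t^2\big).$$
For $0<s<1$, this is nonnegative for all $t$ exactly when $s+1/s\ge1+\sqrt3$. Thus
$$\kappa(L_{4/3})=\kappa(L_4)=\frac{1+\sqrt3-\sqrt[4]{12}}2=0.4354\ldots.$$
In general, (2.4) gives $1<h^{r-1}<2r$, so $c\to2$ as $q\to\infty$. The first equation in (2.4) then gives $k_q\sim(\ln q)/(2q)$.

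The three theorems have the following consequences.

**Corollary 3.1** *Let $X$ and $q$ be as in Theorem 3.3, and let $\theta_n\equiv\theta<1$. Scheme (1.3) with $S=0$ is well defined and converges strongly to $\Pi_\Gamma x$ for all data allowed in Theorem 3.1 if and only if $\theta\ge-k_q$. For $1<p\le2$, the same equivalence holds for the variant (1.5) with inverse strongly monotone $S$.*

*Proof* Every such $X$ is uniformly convex and uniformly smooth, and it is 2-uniformly convex for $p\le2$ [17]. Apply Theorems 3.1, 3.2(i) and 3.3. □

**Corollary 3.2** *Let $X$ and $q$ be as in Theorem 3.3, and let $T_n:X\to X$ be firmly relatively nonexpansive mappings with a common fixed point. If $-k_q<\theta<0$, then every orbit of (3.3) satisfies $x_n-T_nx_n\to0$. For each $\theta\in(-1,-k_q)$, this can fail even for cyclic generalized projections onto finitely many hyperplanes.*

*Proof* In the first case, Theorem 2.1(iii) shows that $\{x_n\}$ is bounded and that $\sum\phi(T_nx_n,x_n)<\infty$, so Lemma 2.1(ii) applies. The second case follows from Theorems 3.2(iii) and 3.3. □

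## 4 Conclusion

For firmly relatively nonexpansive mappings, the lower restriction on $\theta_n$ in the scheme of [4], modified by (1.5), can be weakened to $\theta_n\ge-\kappa(X)$ and no further. The limit equals $-1$ only in Hilbert spaces. It equals $0$ in some 2-uniformly convex and uniformly smooth spaces, and it equals $-k_q$ in $L_p$ of dimension at least two. For the iteration (3.3), we have not decided the endpoint $\theta=-\kappa(X)$, nor whether the periodic orbits in Theorem 3.2(ii) can occur with a constant parameter $t_n$.
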